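\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Archimedes, Stein, and Hardy:\\
asymptotically sharp stability of a Gaussian characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random variable $W$ with $\IE W^2=1$ is standard Gaussian exactly when it has
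the law of $VW^{(2)}$, its square-biased version times an independent uniform
variable on $(-1,1)$. For $1\le p<\infty$, we show that the Wasserstein distance
of order $p$ from $W$ to the Gaussian is at most $1+e^{1-1/p}p$ times the distance
from $W$ to $VW^{(2)}$. The best constant is asymptotic to $\kappa p$ as
$p\to\infty$, where $\kappa=\exp\int_0^1(1-e^{-t})(t^{-1}-1)\,dt=1.535\ldots$.
Both statements also hold for the zero-bias transformation of variables with mean
zero and variance one. For $p>1$ they hold as well for the exponential law and the
equilibrium transformation of non-negative variables with mean one.
\end{abstract}

\section{Stability of the Gaussian characterization}\label{sec1}

Cut an orange into slices of equal thickness, and each slice carries the same
amount of peel. This theorem of Archimedes says that a coordinate of a uniformly
chosen direction in $\IR^3$ is uniform on $(-1,1)$. A standard Gaussian vector in
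$\IR^3$ has a uniform direction and an independent length, with density
proportional to $x^2e^{-x^2/2}$. So if we weight the Gaussian law by $x^2$ and then
multiply by a uniform variable, we are back where we started. Pitman and Ross
\cite{PR} explained how this property is tied to Stein's identity \cite{St}.

Throughout, $Z$ is standard normal, with distribution function $\Phi$ and density
$\varphi$. We write $W^{(k)}$ for a variable with law
$|x|^k\,\IP(W\in dx)/\IE|W|^k$, and $V$ for an independent uniform variable on
$(-1,1)$.

\begin{proposition}[{\cite[Theorem 1.6]{PR}}]\label{propPR}
If $\IE W^2<\infty$, each of the following is equivalent to $W\ed Z$.
\begin{enumerate}
\item $\IE f'(W)=\IE Wf(W)$ for every absolutely continuous $f$ with bounded
derivative.
\item $\IE W^2=1$ and $W\ed VW^{(2)}$.
\end{enumerate}
\end{proposition}

We ask how far $W$ can be from $Z$ when these conditions hold only approximately.
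We use the Wasserstein distances
\[
d_p(X,Y)=\inf\{\|X'-Y'\|_p:\ X'\ed X,\ Y'\ed Y\},\qquad 1\le p<\infty,
\]
where the infimum is attained by the quantile coupling. Theorem \ref{main}, which
closes this section, replaces each characterization by an inequality and gives the
exact first-order growth in $p$ of its best constant. The answer involves
\begin{equation}\label{kappa}
c=\int_0^1(1-e^{-t})\Bigl(\frac1t-1\Bigr)dt=0.4287\ldots,
\qquad \kappa=e^c=1.535\ldots.
\end{equation}
Section \ref{sec2} treats the exponential distribution, which supplies the lower
bounds. Section \ref{sec3} contains the matching upper bound and a discussion of
related work.

The first condition of Proposition \ref{propPR} is also a fixed point equation,
for the following transformation of Goldstein and Reinert \cite{GR}.

\begin{definition}
If $W$ has mean zero and variance $\sigma^2\in(0,\infty)$, its \emph{zero-bias}
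transform $W^*$ has density $\sigma^{-2}\IE[W;W>x]$. Equivalently,
$\IE Wf(W)=\sigma^2\IE f'(W^*)$ for all Lipschitz $f$.
\end{definition}

We have $(sW)^*\ed sW^*$ for $s\neq0$, and $W^*\ed VW^{(2)}$ when $W$ is symmetric
\cite[Proposition 2.3]{CGS}. Also $(k+1)\sigma^2\IE|W^*|^k=\IE|W|^{k+2}$. Hence, if
$d_p(W,W^*)<\infty$ and $W\in L^k$ with $k\le p$, then $W^*\in L^k$ and
$W\in L^{k+2}$. By iteration, $d_p(W,W^*)<\infty$ implies $W^*\in L^p$.

For the next two lemmas, $W$ has mean zero and variance one, and $Y\ed W^*$ is
defined on the same space with $W-Y\in L^p$. Put
\[
F(x)=\IP(W>x),\qquad G(x)=\IP(Y>x),\qquad q(x)=\IE[W;W>x].
\]
Let $\alpha<0<\beta$ be the essential infimum and supremum of $W$, possibly
infinite, and let $J=(\alpha,\beta)$. The density $q$ of $Y$ is positive on $J$,
non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. Both $q$ and
$F-G$ vanish off $[\alpha,\beta]$. The map $T=\Phi^{-1}(1-G)$ is strictly increasing
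on $J$, and we realize the Gaussian as $Z=T(Y)$. Finally, let $\eta=(F-G)/q$ on $J$,
and
\[
D=Z-Y,\qquad H=\eta(Y),\qquad \Delta=W-Y.
\]
Then $D\in L^p$ and $\IE|H|=\int|F-G|\le\IE|\Delta|$. Since $q(x)\ge xF(x)$ for
$x>0$,
\begin{equation}\label{cap}
\eta(x)\le 1/x,\qquad 0<x<\beta.
\end{equation}
We compare $D$ with $H$, and then $H$ with $\Delta$.

\begin{lemma}\label{lemA}
For every $\lambda\ge0$, we have $\IE(D-\lambda)_+\le\IE[H;D>\lambda]$.
\end{lemma}

\begin{proof}
Both sides are right continuous in $\lambda$, so we may assume $\lambda\ne T(0)$.
Consider the disjoint open sets
\[
S=\{x:\IP(Z-\lambda>x)>G(x)\},\qquad S'=\{x:\IP(Z-\lambda>x)<G(x)\}.
\]
A point $x\in J$ is in $S$ exactly when $T(x)-\lambda>x$, and in $S'$ exactly when
$T(x)-\lambda<x$. In particular $0\in S\cup S'$. Also $[\beta,\infty)\subset S$ and
$(-\infty,\alpha]\subset S'$. As $T$ is strictly increasing,
\begin{equation}\label{segments}
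[Y,Z-\lambda]\subset S\ \text{ if }D>\lambda,\qquad
[Z-\lambda,Y]\subset S'\ \text{ if }D<\lambda.
\end{equation}

Let $h(x)=\int_0^x\ind_S$ and $f(x)=h(x)/x$, extended continuously at $0$. Then
$0\le f\le1$, and $f$ is constant near $0$. It is Lipschitz, with almost everywhere
derivative $g(x)=(\ind_S(x)-f(x))/x$, where $g=0$ near $0$. On $S$ we have
$g'=-2(1-f)/x^2\le0$, and on $S'$ we have $g'=2f/x^2\ge0$. So \eqref{segments} gives
the pointwise relations
\[
g(Y)\ge g(Z-\lambda),\qquad h(Z-\lambda)-h(Y)=(D-\lambda)_+.
\]
By the zero-bias identity, Gaussian integration by parts, and $\lambda f\ge0$,
\[
\IE h(W)=\IE g(Y)\ge\IE g(Z-\lambda)=\IE Zf(Z-\lambda)\ge\IE h(Z-\lambda).
\]
Therefore
\[
\IE(D-\lambda)_+\le\IE h(W)-\IE h(Y)=\int_S(F-G)=\IE[H;D>\lambda].\qedhere
\]
\end{proof}

\begin{lemma}\label{lemB}
For all $m>0$ and $\tau\ge0$,
\begin{equation}\label{B1}
\IE\bigl[(H-m(1-e^{-\tau}))_+;\,Y\le1/m\bigr]\le\IE(\Delta-m\tau e^{-\tau})_+.
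\end{equation}
In particular,
\begin{equation}\label{B2}
\IE(H-m)_+\le\IE(\Delta-m/e)_+.
\end{equation}
\end{lemma}

\begin{proof}
For $\delta\ge0$ let $r_\delta(x)=\IP(Y+\delta\le x<W)$. For all real $x$,
\begin{equation}\label{shift}
F(x)-G(x)\le\int_{x-\delta}^xq+r_\delta(x),\qquad\text{and}\qquad
\int_\IR r_\delta=\IE(\Delta-\delta)_+.
\end{equation}
Take $b=me^{-\tau}$, $t=m-b$, $\delta=b\tau$ and $u=F-G-tq$. The left side of
\eqref{B1} is $I=\int_{-\infty}^{1/m}u_+$, which is finite.

Fix $x\le1/m$ and put $\Lambda(s)=\int_s^xq$. The function
$F(s)-mq(s)=\IE[1-mW;W>s]$ is non-increasing for $s\le1/m$. Since
$u=(F-mq)-G+bq$, it follows that
\[
bq(s)-\Lambda(s)\le u(s)+bq(x)-u(x),\qquad s\le x.
\]
Let $k(z)=b^{-1}e^{-z/b}\ind_{[0,\delta]}(z)$, which has integral $1-e^{-\tau}$.
Multiply the last inequality by $k(x-s)$. On $[x-\delta,x]$ the left side becomes
the derivative of $-\Lambda(s)e^{(s-x)/b}$, so integration gives
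\begin{equation}\label{gronwall}
e^{-\tau}\int_{x-\delta}^xq\le(k*u)(x)+(1-e^{-\tau})\bigl(bq(x)-u(x)\bigr).
\end{equation}
By \eqref{shift}, the integral on the left is at least $u(x)+tq(x)-r_\delta(x)$.
The terms in $q(x)$ cancel because $e^{-\tau}t=(1-e^{-\tau})b$, leaving
\[
u(x)\le(k*u)(x)+e^{-\tau}r_\delta(x).
\]
Take positive parts and integrate over $x\le1/m$. This yields
$I\le(1-e^{-\tau})I+e^{-\tau}\IE(\Delta-\delta)_+$, which is \eqref{B1}.
By \eqref{cap}, $H>m$ forces $Y<1/m$, so \eqref{B2} follows from the case $\tau=1$.
\end{proof}

The lemmas estimate the distance from the transformed variable to the Gaussian.
Accordingly, let $K_p$ and $K_p^*$ be the least constants such that
\begin{align*}
d_p(VW^{(2)},Z)&\le K_p\,d_p(W,VW^{(2)})&&\text{whenever }\IE W^2=1,\\
d_p(W^*,Z)&\le K_p^*\,d_p(W,W^*)&&\text{whenever }\IE W=0,\ \IE W^2=1.
\end{align*}
Here and below, an inequality is regarded as true if the distance on its right
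side is infinite.

\begin{proposition}\label{propexplicit}
For $1\le p<\infty$, we have $K_p\le K_p^*\le e^{1-1/p}p$.
\end{proposition}

\begin{proof}
If $\IE W^2=1$, let $\tilde W$ be $W$ times an independent fair sign. Then
$\tilde W^*\ed VW^{(2)}$. Multiplying both members of a coupling by such a sign
shows that $d_p(\tilde W,\tilde W^*)\le d_p(W,VW^{(2)})$. Hence $K_p\le K_p^*$.

Now return to the setting of the lemmas. For $p>1$, use the formula
$x_+^p=p(p-1)\int_0^\infty\lambda^{p-2}(x-\lambda)_+\,d\lambda$. Lemma \ref{lemA}
and \eqref{B2} give
\[
\IE D_+^p\le p\,\IE H_+D_+^{p-1},\qquad \IE H_+^p\le e^{p-1}\IE\Delta_+^p.
\]
By H\"older's inequality,
\begin{equation}\label{oneside}
\|D_+\|_p\le p\|H_+\|_p\le e^{1-1/p}p\,\|\Delta_+\|_p.
\end{equation}
For $p=1$ this follows from Lemma \ref{lemA} with $\lambda=0$ and \eqref{shift}
with $\delta=0$. Replacing $(W,Y)$ by $(-W,-Y)$ changes the signs of $D$ and
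$\Delta$, so the negative parts obey the same bound. Add the $p$th powers and take
$(W,Y)$ to be an optimal coupling.
\end{proof}

So far we have used only $\tau=1$ in Lemma \ref{lemB}. The whole range
$0\le\tau\le1$ gives more, as we prove in Section \ref{sec3}.

\begin{proposition}\label{propsharp}
As $p\to\infty$, we have $K_p^*\le\kappa p+O(\log p)$.
\end{proposition}

Here is our main result.

\begin{theorem}\label{main}
For $1\le p<\infty$, let $C_p$ and $C_p^*$ be the least constants such that
\begin{align}
d_p(W,Z)&\le C_p\,d_p(W,VW^{(2)})&&\text{whenever }\IE W^2=1,\label{main1}\\
d_p(W,Z)&\le C_p^*\,d_p(W,W^*)&&\text{whenever }\IE W=0,\ \IE W^2=1.\label{main2}
\end{align}
\begin{enumerate}
\item Both $C_p$ and $C_p^*$ lie in the interval $[\,p-1,\ 1+e^{1-1/p}p\,]$.
\item With $\kappa$ as in \eqref{kappa},
\[
\lim_{p\to\infty}\frac{C_p}{p}=\lim_{p\to\infty}\frac{C_p^*}{p}=\kappa.
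\]
\end{enumerate}
\end{theorem}

\begin{proof}
The triangle inequality gives $|C_p-K_p|\le1$ and $|C_p^*-K_p^*|\le1$. The upper
bounds now follow from Propositions \ref{propexplicit} and \ref{propsharp}. Lemmas
\ref{lemlower} and \ref{lemtransfer} below show that $K_p\ge p$ for $p>1$ and that
$\liminf K_p/p\ge\kappa$. Since $K_p^*\ge K_p$, the lower bounds follow, the one for
$p=1$ being trivial.
\end{proof}

\begin{remark}
The two characterizations in Proposition \ref{propPR} are the cases where the
right side of \eqref{main2} or \eqref{main1} vanishes. The closest earlier
inequality is Goldstein's $d_1(W,Z)\le2d_1(W,W^*)$; see \cite[Lemma 2.1]{G04} and
\cite[Theorem 1.1]{G07}. It is our upper bound at $p=1$. Its usual proof rests on the
description of $d_1$ by Lipschitz test functions, which is special to $p=1$.
Known bounds on $d_p$ in terms of other quantities are discussed in Section
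\ref{sec3}.
\end{remark}

\section{The exponential distribution}\label{sec2}

Let $X\ge0$ have mean one. Its \emph{equilibrium} transform $X^e$ has density
$\IP(X>x)$ on $(0,\infty)$. Equivalently $X^e\ed UX^{(1)}$, with $U$ an independent
uniform variable on $(0,1)$. The only fixed point is the law of a mean one
exponential variable $\cE$; see \cite[Theorem 2.3]{PR}. Pek\"oz and R\"ollin
\cite{PeR} proved the stability of this characterization in $d_1$.

Let $K_p^e$ and $C_p^e$ be the least constants such that, for all these $X$,
\[
d_p(X^e,\cE)\le K_p^e\,d_p(X,X^e),\qquad d_p(X,\cE)\le C_p^e\,d_p(X,X^e).
\]

\begin{theorem}\label{thmexp}
For $1<p<\infty$,
\[
p\le K_p^e\le K_p\le K_p^*\le e^{1-1/p}p,\qquad |C_p^e-K_p^e|\le1.
\]
All four constants are asymptotic to $\kappa p$ as $p\to\infty$.
\end{theorem}

We need two lemmas. The first constructs laws which the equilibrium
transformation moves little, compared with their distance from $\cE$.

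\begin{lemma}\label{lemlower}
We have $K_p^e\ge p$ for $p>1$, and $\liminf_{p\to\infty}K_p^e/p\ge\kappa$.
\end{lemma}

\begin{proof}
Call a function on $[0,\infty)$ \emph{admissible} if it is bounded, Lipschitz,
non-decreasing, zero at $0$, and not identically zero. Let $\tau$ be admissible with
Lipschitz constant $\gamma<1$. Then
\[
y(s)=\int_0^se^{-\tau(r)}dr\qquad\text{and}\qquad \ell(s)=s-\tau(s)
\]
are increasing bijections of $[0,\infty)$. Put $X=y(\ell^{-1}(\cE))$. We have
$\IP(X>y(s))=e^{-\ell(s)}=e^{-s}/y'(s)$, which is the density of $y(\cE)$ at $y(s)$.
So $\IE X=1$ and $X^e\ed y(\cE)$. By the quantile coupling,
$d_p(X^e,\cE)=\|\cE-y(\cE)\|_p$ and
\[
d_p(X,X^e)^p=\int_0^\infty\bigl(y(s)-y(\ell(s))\bigr)^pe^{-\ell(s)}\ell'(s)\,ds.
\]
On $[\ell(s),s]$ we have $\tau\ge(1-\gamma)\tau(s)$, so
$y(s)-y(\ell(s))\le\tau(s)e^{-(1-\gamma)\tau(s)}$. Since $\ell'\le1$, we conclude that
\begin{equation}\label{test}
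K_p^e\ \ge\ e^{-(\gamma+1/p)\sup\tau}\,
\frac{\bigl\|\int_0^{\cE}(1-e^{-\tau(s)})\,ds\bigr\|_p}
{\|\tau(\cE)e^{-\tau(\cE)}\|_p}.
\end{equation}

First take $\tau=\eps\psi$ with $\psi$ admissible, and let $\eps\to0$. This gives
$K_p^e\ge\|\int_0^{\cE}\psi\|_p/\|\psi(\cE)\|_p$. By truncation and monotone
convergence, the same holds for $\psi(s)=e^{\nu s}-1$ with $0<\nu<1/p$. In that case
$\int_0^{\cE}\psi=\psi(\cE)/\nu-\cE$, and $\|\psi(\cE)\|_p\to\infty$ as
$\nu\uparrow1/p$. Hence $K_p^e\ge p$.

Next take $\tau(s)=\psi(s/p)$ with $\psi$ admissible, and let $p\to\infty$. The
prefactor in \eqref{test} tends to one. For continuous $g\ge0$ of at most linear
growth,
\[
\|g(\cE/p)\|_p=\Bigl(p\int_0^\infty(g(x)e^{-x})^p\,dx\Bigr)^{1/p}
\longrightarrow\sup_{x\ge0}g(x)e^{-x}.
\]
Therefore
\begin{equation}\label{variational}
\liminf_{p\to\infty}\frac{K_p^e}{p}\ \ge\
\frac{\sup_xe^{-x}\int_0^x(1-e^{-\psi})}{\sup_xe^{-x}\psi(x)e^{-\psi(x)}}.
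\end{equation}
Fix $n>0$. For $0\le x\le n$, define $\psi_*(x)\in(0,1]$ by
$\psi_*e^{-\psi_*}=e^{x-n-1}$, and put $\psi_*(x)=\infty$ for $x>n$. The function
$te^{-t}$ increases on $[0,1]$ and has maximum $1/e$. So the denominator in
\eqref{variational} is at most $e^{-n-1}$ whenever $\psi\le\psi_*$. As $\psi_*$ is
non-decreasing and left continuous, it is an increasing limit of admissible
functions on $(0,\infty)$. Choosing $x=n+1-c$ in the numerator, we obtain
\[
\liminf_{p\to\infty}\frac{K_p^e}{p}\ge
e^c\Bigl(\int_0^n(1-e^{-\psi_*(x)})\,dx+1-c\Bigr).
\]
The substitution $t=\psi_*(x)$ has $dx=(1/t-1)\,dt$, so the integral tends to $c$ as
$n\to\infty$.
\end{proof}

Far from the origin, a Gaussian tail is nearly exponential. The second lemma uses
this to plant any example for the exponential law in the tails of $Z$.

\begin{lemma}\label{lemtransfer}
For $1<p<\infty$, we have $K_p^e\le K_p$.
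\end{lemma}

\begin{proof}
Let $X\ge0$ have mean one and $d_p(X,X^e)<\infty$. Since
$(k+1)\IE(X^e)^k=\IE X^{k+1}$, iteration as in Section \ref{sec1} gives
$X\in L^{p+1}$. As $n$ increases to the essential supremum of $X$ from below,
$\min(X,n)/\IE\min(X,n)$ tends to $X$ in $L^{p+1}$. The equilibrium transforms then
converge weakly and with their $p$th moments, hence in $d_p$. So we may assume that
$X$ is bounded and has an atom at its largest value $x_0$.

All limits below are as $R\to\infty$, with $X$ and $p$ fixed. Put
$\eps=\IP(|Z|>R)$ and $a=\IE[Z-R\mid Z>R]$. Then $2\varphi(R)=\eps(R+a)$ and
$aR\to1$. Let $\cE_R$ have the law of $(Z-R)/a$ given $Z>R$. Its density is
proportional to $\exp(-aRy-a^2y^2/2)$, so $d_p(\cE_R,\cE)\to0$.

For $\xi\ge0$ independent of $Z$, let $[\xi]$ equal $Z$ if $|Z|\le R$, and
$\operatorname{sgn}(Z)(R+a\xi)$ otherwise. Then $[\cE_R]\ed Z$, and the quantile
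coupling gives
\begin{equation}\label{graft}
d_p([\xi],[\xi'])=a\eps^{1/p}d_p(\xi,\xi').
\end{equation}
Take $W=[X]$ and $\sigma^2=\IE W^2$. Because $\IE X=1$,
\[
\IE[W;W>x]=
\begin{cases}
\varphi(x),&0\le x<R,\\
\frac{\eps}{2}\,\IE[R+aX;X>y],&x=R+ay,\ y\ge0.
\end{cases}
\]
Let $\zeta$ have density $a\,\IE[R+aX;X>y]/\nu$ on $(0,x_0)$, where
$\nu=aR+a^2\IE X^2\to1$. Then $d_p(\zeta,X^e)\to0$. Thanks to the atom at $x_0$, this
density is bounded away from zero, uniformly in large $R$. Integrating the last
display gives $\sigma^2=1-\eps+\eps\nu$.

We claim that
\begin{equation}\label{error}
d_p(W^*,[\zeta])=o(a\eps^{1/p}).
\end{equation}
Both variables are symmetric. Their absolute values have the same conditional
laws on $[0,R]$ and on $(R,\infty)$, and give the latter set probabilities
$\eps'=\eps\nu/\sigma^2$ and $\eps$, respectively. Note that
$\omega=|\eps'-\eps|=o(\eps)$. Let $Q$ be the decreasing quantile function of
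$|[\zeta]|$, which is Lipschitz on $[0,1]$. The one of $|W^*|$ is $Q\circ\ell$, where
$\ell$ interpolates linearly between $\ell(0)=0$, $\ell(\eps')=\eps$ and $\ell(1)=1$.
With $Q'=0$ off $[0,1]$, we have
$|Q(\ell(v))-Q(v)|\le\int_{-\omega}^{\omega}|Q'(v+s)|\,ds$. By Minkowski's inequality,
$d_p(W^*,[\zeta])\le2\omega\|Q'\|_p$.

Now $\|Q'\|_p^p$ is the integral over $(0,R+ax_0)$ of the $(1-p)$th power of the
density of $|[\zeta]|$. Since $2\varphi(x)\ge\eps Re^{R(R-x)/2}$ on $[0,R]$,
\[
\|Q'\|_p^p\le\frac{2(\eps R)^{1-p}}{(p-1)R}+O\bigl(a(\eps/a)^{1-p}\bigr)
=O(a^p\eps^{1-p}).
\]
This proves \eqref{error}.

The definition of $K_p$, applied to the symmetric variable $W/\sigma$, gives
$d_p(W^*,\sigma Z)\le K_p\,d_p(W,W^*)$. Also
$d_p(\sigma Z,Z)=O(\eps)=o(a\eps^{1/p})$, since $p>1$. Divide by $a\eps^{1/p}$ and use
\eqref{graft} and \eqref{error}. In the limit, $d_p(X^e,\cE)\le K_p\,d_p(X,X^e)$.
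\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexp}]
Combine the two lemmas with Propositions \ref{propexplicit} and \ref{propsharp}. The
comparison of $C_p^e$ with $K_p^e$ is the triangle inequality.
\end{proof}

\begin{remark}
The variables $W/\sigma$ just constructed are bounded and symmetric, and they tend
to $Z$ in $d_p$. So the lower bounds in Theorem \ref{main} remain valid for bounded
symmetric laws in any $d_p$-neighborhood of the Gaussian.
\end{remark}

\section{Proof of Proposition \ref{propsharp} and discussion}\label{sec3}

\begin{proof}[Proof of Proposition \ref{propsharp}]
Use the setting of Lemmas \ref{lemA} and \ref{lemB}, with $p\ge3$, and put
$N=\|\Delta_+\|_p$. As in the proof of Proposition \ref{propexplicit}, it suffices to
show that $\|D_+\|_p\le(\kappa p+O(\log p))N$ with an absolute implied constant.
By \eqref{oneside} we may assume $N>0$.

\smallskip
\emph{Step 1: two tail estimates.} Let $M=\sup_{0<x<\beta}\eta(x)_+$. This is finite
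because $\eta(x)\le\min(1/x,1/q(x))$. For $x\le0$ and $t\ge0$, the monotonicity of $q$
and \eqref{shift} give $F(x)-G(x)-tq(x)\le r_t(x)$. Hence
\begin{equation}\label{high}
\IE(H-t)_+\le\IE(\Delta-t)_+,\qquad t\ge M.
\end{equation}
If $M=0$, then $\|H_+\|_p\le N$ and \eqref{oneside} finishes the proof. So assume
$M>0$.

Given $0<m<M$, choose $x\in(0,\beta)$ with $\eta(x)>m$. Then $x<1/m$ by \eqref{cap}.
In the proof of Lemma \ref{lemB} take $\tau=1$, so that $b=\delta=m/e$ and
$u(x)\ge bq(x)$. Since $k\le1/\delta$, inequalities \eqref{gronwall} and \eqref{B1}
give
\[
\int_{x-\delta}^xq\le eI/\delta\le e\,\IE(\Delta/\delta-1)_+.
\]
Also $r_\delta(x)\le\IP(\Delta>\delta)$, and $1+e(z-1)\le z^p$ for $z\ge1$. Thus, by
\eqref{shift},
\[
F(1/m)\le mq(1/m)\le mq(x)\le F(x)-G(x)\le(N/\delta)^p.
\]
Let $m\uparrow M$. By right continuity, $F(1/M)\le v_0$, where $v_0=(eN/M)^p$.

On the event $\{Y>1/M,\ H>0\}$ we have $G(Y)<F(Y)\le v_0$ and $H\le M$. Since $G(Y)$
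is uniform, this event has probability at most $v_0$. Together with \eqref{B1}, this
shows that
\begin{equation}\label{low}
\IE\bigl(H-M(1-e^{-\tau})\bigr)_+\le\IE(\Delta-M\tau e^{-\tau})_++Mv_0,
\qquad\tau\ge0.
\end{equation}

\smallskip
\emph{Step 2: rearrangement.} Let $a$, $h$ and $g$ be the right continuous decreasing
rearrangements of $\Delta_+/M$, $H_+/M$ and $D_+/M$, viewed as functions on
$(0,\infty)$ which vanish beyond $1$. Put
\[
n=\|a\|_p=N/M,\qquad v_1=5v_0,\qquad
\bar a(v)=e^{-1}(v_1/v)^{1/p}=n(5/v)^{1/p}.
\]
Since $a(v)\le nv^{-1/p}$, we have $a\le\bar a$ everywhere and $a\le1/e$ on
$[v_0,\infty)$. Define $\rho$ on $[0,\infty)$ by
\[
\rho(\tau e^{-\tau})=1-e^{-\tau}-\tau e^{-\tau}\quad(0\le\tau\le1),\qquad
\rho(y)=(1-y)_+\quad(y>1/e).
\]
On $[0,1/e]$ it increases from $0$ to $1-2/e$, and $\rho(y)=O(y^2)$ near $0$. Set
\[
f=\max(a,1)\ \text{ on }(0,v_1),\qquad f=a+\rho(\bar a)\ \text{ on }[v_1,\infty).
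\]
We claim that
\begin{equation}\label{major}
\int_0^vh\le\int_0^vf,\qquad v>0.
\end{equation}
For every $t\ge0$, the left side is at most $vt+\int_0^\infty(h-t)_+$. If $v\le v_1$,
take $t=\max(a(v),1)$. Then \eqref{high} gives the bound
$\int_0^v\max(a,t)=\int_0^vf$. If $v>v_1$, take $t=a(v)+\rho(a(v))$. Then \eqref{low}
gives
\[
\int_0^vh\le\int_0^va+v\rho(a(v))+v_0.
\]
On the other hand $a(v)\le\bar a\le1/e$ on $[v_1,v]$, so
\[
\int_0^v(f-a)\ge4v_0(1-1/e)+(v-v_1)\rho(a(v)).
\]
Since $4(1-1/e)\ge5(1-2/e)+1$, this proves \eqref{major}.

\smallskip
\emph{Step 3: Hardy's inequalities.} Consider the operators
\[
\cA f(v)=\frac1v\int_0^vf(w)\,dw,\qquad \cB f(v)=\int_v^\infty f(w)\,\frac{dw}{w}.
\]
Their norms on $L^p(0,\infty)$ are $p/(p-1)$ and $p$
\cite[Theorems 327 and 328]{HLP}. By Fubini's theorem, $\cA\cB=\cB\cA=\cA+\cB$ on
non-negative functions.

Apply Lemma \ref{lemA} with $\lambda=Mg(v)$. As $\IP(D>\lambda)\le v$, it gives
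$\int_0^vg-vg(v)\le\int_0^vh$. With \eqref{major}, this says that
$-v(\cA g)'(v)\le\cA f(v)$ almost everywhere. Since $\cA g$ vanishes at infinity,
$g\le\cA g\le\cB\cA f=\cA\cB f$. Hence
\begin{equation}\label{hardy}
\|g\|_p\le\frac p{p-1}\|\cB f\|_p.
\end{equation}

Write $f=f_0+\rho(\bar a)$. Then $f_0$ equals $\max(a,1)$ on $(0,e^{-p}v_1)$, equals
$\bar a$ on $[e^{-p}v_1,v_1)$, and equals $a$ from $v_1$ on. As $e^{-p}v_1=5n^p$, we get
$\|f_0\|_p^p\le(5p+6)n^p$. Thus
\begin{equation}\label{piece1}
\|\cB f_0\|_p\le pn(5p+6)^{1/p}.
\end{equation}
For the other term, let $\theta(y)=y^{-1}\int_0^y\rho(z)z^{-1}dz$. Changing variables,
we find $\cB[\rho(\bar a)]=p\,\bar a\,\theta(\bar a)$ and
\begin{equation}\label{piece2}
\|\cB[\rho(\bar a)]\|_p
=pn\Bigl(5p\int_0^\infty\theta(y)^p\,\frac{dy}{y}\Bigr)^{1/p}.
\end{equation}

It remains to maximize $\theta$. It increases on $(0,1/e]$, because
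$\rho(z)/z=(e^\tau-1-\tau)/\tau$ increases with $z=\tau e^{-\tau}$ there. It decreases
on $[1,\infty)$. For $1/e\le y\le1$, the substitution $z=\tau e^{-\tau}$ on $(0,1/e)$
gives
\[
1+\theta(y)=\frac1y\int_0^y\bigl(\rho(z)+z\bigr)\frac{dz}{z}
=\frac{c+1+\log y}{y}.
\]
This is largest at $y=e^{-c}$, where it equals $\kappa$. So $\sup\theta=\kappa-1$.
Moreover $\int_0^\infty\theta(y)y^{-1}dy=\int_0^\infty\rho(z)z^{-2}dz<\infty$.
Combining \eqref{hardy}, \eqref{piece1} and \eqref{piece2}, we obtain, for an absolute
constant $C$,
\[
\frac{\|D_+\|_p}{N}=\frac{\|g\|_p}{n}
\le\frac{p^2}{p-1}\Bigl((5p+6)^{1/p}+(\kappa-1)(Cp)^{1/p}\Bigr)
=\kappa p+O(\log p).\qedhere
\]
\end{proof}

We have not determined the best constants for any fixed $p>1$. Theorem
\ref{thmexp} suggests that the exponential examples are always the worst ones.

\begin{conjecture}
For every $1<p<\infty$, we have $K_p^e=K_p=K_p^*$.
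\end{conjecture}

The proof of Lemma \ref{lemlower} offers an informal explanation of $\kappa$. The
equilibrium transformation shifts a tail of constant hazard rate $e^\tau$ by
$\tau e^{-\tau}$. For small $\tau$ this shift is nearly linear in $\tau$, and one meets
Hardy's constant $p$. But the shift never exceeds $1/e$, so once the hazard rate has
reached $e$ it can be raised further at no extra cost. The examples take advantage
of this. The same threshold $1/e$ is familiar from the oscillation theory of delay
differential equations \cite{GL}.

There is no inequality for $p=\infty$, as any bounded $W$ shows, but the lemmas give
a substitute. If $|\Delta|\le\delta$, then \eqref{B2} yields $H\le e\delta$. Lemma
\ref{lemA} becomes the differential inequality
$\IE(D-\lambda)_+\le e\delta\,\IP(D>\lambda)$. Integrating it, and treating $-D$ in the
same way, we get $\IE(|D|-\lambda)_+\le\delta e^{-\lambda/(e\delta)}$ for $\lambda\ge0$.
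Other tail estimates from bounded zero-bias couplings are in \cite{AM}.

For $p>1$, Stein's method has produced bounds on $d_p(W,Z)$ in terms of Stein
kernels, by Ledoux, Nourdin and Peccati \cite{LNP}, and in terms of exchangeable or
equidistributed pairs, by Bonis \cite{Bon} and by Fang and Koike \cite{FK}. These
arguments use the Ornstein--Uhlenbeck semigroup and also apply in higher
dimensions. The bounds of \cite{FK} are explicit in $p$, up to an absolute factor.

For a sum $W=\sum X_i$ of independent centered variables with $\IE W^2=1$, Rio
\cite{Rio} (for $p\le2$) and Bobkov \cite{Bob} (for all $p$) bounded $d_p(W,Z)$ by a
constant depending on $p$ times $L=(\sum\IE|X_i|^{p+2})^{1/p}$. See \cite{DMR} for
recent work on the constants. That theorem can be read from \eqref{main2}. Indeed,
by \cite{GR}, one obtains $W^*$ by replacing $X_I$ with an independent $X_I^*$, where
the independent index $I$ has $\IP(I=i)=\IE X_i^2$. Both $\|X_I\|_p$ and $\|X_I^*\|_p$
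are at most $L$, so $d_p(W,Z)\le2C_p^*L$.

Several devices in our proofs are borrowed. Testing against the set where one
function exceeds another, as in Lemma \ref{lemA}, is standard in $L^1$ contraction
arguments. The passage from that lemma to $\|D_+\|_p\le p\|H_+\|_p$ follows the proof
of Doob's inequality. The quantity $\|H\|_p$ is a weighted negative Sobolev norm, of
the kind compared with transport distance by Peyre \cite{Pey}. Finally, controlling
a decreasing rearrangement $g$ through $\cA g-g$ is an idea of Bennett, DeVore and
Sharpley \cite{BDS}.

\begin{thebibliography}{99}

\bibitem{AM} M.~Austern and L.~Mackey. Efficient concentration with Gaussian
approximation. arXiv:2208.09922.

\bibitem{BDS} C.~Bennett, R.~A. DeVore, and R.~Sharpley. Weak-$L^\infty$ and BMO.
\emph{Ann. of Math.}, 113:601--611, 1981.

\bibitem{Bob} S.~G. Bobkov. Berry--Esseen bounds and Edgeworth expansions in the
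central limit theorem for transport distances. \emph{Probab. Theory Related
Fields}, 170:229--262, 2018.

\bibitem{Bon} T.~Bonis. Stein's method for normal approximation in Wasserstein
distances with application to the multivariate central limit theorem.
\emph{Probab. Theory Related Fields}, 178:827--860, 2020.

\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal
Approximation by Stein's Method}. Springer, 2011.

\bibitem{DMR} J.~Dedecker, F.~Merlev\`ede, and E.~Rio. Normal approximation for
partial sums: general convex costs. arXiv:2603.01909.

\bibitem{FK} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate
deviations. \emph{Electron. J. Probab.}, 28, 2023. arXiv:2205.13307.

\bibitem{G04} L.~Goldstein. Normal approximation for hierarchical structures.
\emph{Ann. Appl. Probab.}, 14:1950--1969, 2004.

\bibitem{G07} L.~Goldstein. $L^1$ bounds in normal approximation. \emph{Ann.
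Probab.}, 35:1888--1930, 2007.

\bibitem{GR} L.~Goldstein and G.~Reinert. Stein's method and the zero bias
transformation with application to simple random sampling. \emph{Ann. Appl.
Probab.}, 7:935--952, 1997.

\bibitem{GL} I.~Gy\H{o}ri and G.~Ladas. \emph{Oscillation Theory of Delay
Differential Equations}. Oxford University Press, 1991.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem{LNP} M.~Ledoux, I.~Nourdin, and G.~Peccati. Stein's method, logarithmic
Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25:256--306, 2015.

\bibitem{PeR} E.~Pek\"oz and A.~R\"ollin. New rates for exponential approximation
and the theorems of R\'enyi and Yaglom. \emph{Ann. Probab.}, 39:587--608, 2011.

\bibitem{Pey} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and
localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.},
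24:1489--1501, 2018.

\bibitem{PR} J.~Pitman and N.~Ross. Archimedes, Gauss, and Stein. arXiv:1201.4422,
2012.

\bibitem{Rio} E.~Rio. Upper bounds for minimal distances in the central limit
theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:802--817, 2009.

\bibitem{St} C.~Stein. A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley
Symp. Math. Statist. Probab.}, Vol.~II, pages 583--602, 1972.

\end{thebibliography}

\end{document}
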